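\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Simplifying the Theory of Weighted Transfer Learning for Small Cohorts via Cohort-Wise Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clinical databases often hold few patients from the population under study and many from elsewhere. The \textsc{Translate} method of Guha, Xu and Li reweights external cohorts to resemble a small anchor cohort and mixes them so as to maximize the effective sample size. Its theory consists of one theorem identifying the optimal mixture and another establishing asymptotic normality of the weighted estimator. We give short, self-contained proofs of both. The first follows by completing a square. For the second, the estimated prevalences cancel and each cohort's contribution is separately centered, so the estimated mixing proportions need only be consistent. A single bound on the largest regressor then controls both the logistic fit and the fitted weights. The proof uses no joint system of estimating equations, uniform law of large numbers, or moments beyond the second. It also shows that one of the two variance adjustments in the original statement is zero, and gives the other in closed form.
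\end{abstract}

\section{Introduction}\label{S:intro}

Regional studies of critical illness are often short of patients, even when they draw on a national resource. In the eICU database \citep{pollard2018}, for example, \citet{guha2025} found 6,966 patients with lung sepsis, of whom only 408 were treated in the Northeast. The other regions supply many more records, but their covariates and outcomes may be distributed differently.

To use such records, \citet{guha2025} proposed transfer learning with weights (\textsc{Translate}). Each \textit{external cohort} is tilted toward the \textit{anchor cohort} by a density ratio, and the tilted cohorts are mixed in the proportions that maximize the effective sample size (ESS). Their Theorem~2.1 determines these proportions and the resulting ESS. Their Theorem~2.2 states that weighted averages are asymptotically normal, with a variance made up of a baseline matrix and two adjustments for estimated nuisance parameters.

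Both results have close relatives. For combinations of importance samplers, \citet[Proposition~2.1 and Remark~2.2]{gramacy2010} showed by Lagrange multipliers that the best proportions are essentially the individual ESS values, and that the ESS is then nearly additive. \citet{guha2024} solved a related ESS problem with Sedrakyan's inequality. The underlying algebra is that of inverse-variance weighting \citep{cochran1954}. Limit theorems for estimators with fitted weights are usually obtained by stacking all estimating equations and extracting one block of a sandwich matrix \citep{newey1994,stefanski2002}.

Stacking is laborious here, however. The system involves the target, the prevalences, the mixing proportions and the regression coefficients. One must prove joint consistency, control the Jacobian uniformly near the truth, and invert it blockwise. Moreover, the estimated proportions depend on averages of squared weights. A joint central limit theorem therefore calls for fourth moments of the weights, whereas the theorem assumes only second moments.

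We avoid the joint system by working directly with the ratio that defines the estimator. The prevalences cancel from this ratio. The proportions multiply sums that have mean zero cohort by cohort, so their estimation error has no first-order effect. Finally, fitting the logistic model changes all $N$ weights by factors that tend to one \emph{uniformly over the sample}, so the ordinary law of large numbers suffices. The ingredients are classical. That a nuisance parameter with zero derivative can be ignored is a standard principle \citep[Section~6]{newey1994}. The use of a sample maximum is familiar from empirical likelihood \citep{owen1990}, and our treatment of the logistic fit is the concavity argument of \citet{hjort1993}, which we prove in the form needed. Our contribution is to combine them into a direct proof.

The ESS theorem is elementary in any treatment, so most of the saving concerns the limit theorem. \citet{guha2025} place their proofs and adjustment matrices in a separate supplement, which was not available to us. Our claim of simplicity thus rests on comparison with the arguments described above, and not on a line-by-line comparison with that supplement.

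Section~\ref{S:method} sets out the two stages of the method and states the results. Section~\ref{S:examples} works through two exact examples, and Section~\ref{S:discussion} reviews what the argument removes. Complete proofs are in the Supplementary Material that follows.

\section{Transfer Learning With Weights Revisited}\label{S:method}

Let $(S_i,Z_i)$, $i=1,\ldots,N$, be i.i.d.\ copies of $(S,Z)$. The vector $Z=(X,Y)$ collects covariates and outcomes. The label $S\in\{0,\ldots,J\}$, with $J\ge1$, identifies the cohort, and $S=0$ is the anchor. The joint density is $\pi_sf^{(s)}(z)$, where every $\pi_s$ is positive and the densities $f^{(s)}$ are positive on a common set. Write $N_s$ for the size of cohort $s$ and $\hat\pi_s=N_s/N$. Throughout, $\I(\cdot)$ is an indicator and $|\cdot|$ is the Euclidean norm of a vector or matrix.

\subsection{Stage 1: Choosing the sample weights}

\subsubsection{Alignment with the anchor cohort}

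Put $\psi_s=f^{(0)}/f^{(s)}$, $\theta_s(z)=P(S=s\mid Z=z)$ and $\eta_s=\log(\theta_s/\theta_0)$. Bayes' rule gives $\psi_s=(\pi_s/\pi_0)e^{-\eta_s}$. For a probability vector $\gamma=(\gamma_0,\ldots,\gamma_J)$, the \textit{alignment weight} is
\begin{equation}\label{w}
w_\gamma(s,z)=\frac{\gamma_s}{\pi_s}\psi_s(z)=\frac{\gamma_s}{\pi_0}e^{-\eta_s(z)}.
\end{equation}
Multiplying the joint density by this weight gives $\gamma_sf^{(0)}(z)$, the \textit{anchor-aligned pseudopopulation}. Hence, for every $s$ and every $g$ that is nonnegative or integrable under $f^{(0)}$,
\begin{equation}\label{center}
\E\bigl[\I(S=s)\,w_\gamma(S,Z)\,g(Z)\bigr]=\gamma_s\,\E[g(Z)\mid S=0].
\end{equation}
In particular, $\E[w_\gamma(S,Z)]=1$.

\subsubsection{The \textsc{Translate} proportions}

With $m_s=\E[\psi_s^2(Z)\mid S=s]$, the \textit{composite ESS} and \textit{cohort ESS} are
\[
\Q_N(\gamma)=\frac{N}{\E[w_\gamma^2(S,Z)]},\qquad \Q^{(s)}_{N_s}=\frac{N_s}{m_s}.
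\]
\textsc{Translate} uses the probability vector $\breve\gamma$ that maximizes $\Q_N$. Whenever we discuss $\breve\gamma$, we take each $m_s$ to be finite. This is implicit in the original theorem, which divides by the cohort ESS. Define the nonrandom numbers
\[
q_s=\frac{N\pi_s}{m_s}=\Q^{(s)}_{N_s}\frac{\pi_s}{\hat\pi_s},\qquad q=\sum_{s=0}^Jq_s,
\]
reading the second expression for $q_s$ as the first if $N_s=0$.

\begin{theorem}[\citealp{guha2025}, Theorem 2.1]\label{Thm1}
In the setting above, the following hold.
\begin{enumerate}
\item For every probability vector $\gamma$,
\[
\Q_N(\gamma)=\biggl(\sum_{s=0}^J\frac{\gamma_s^2}{\Q^{(s)}_{N_s}}\,\frac{\hat\pi_s}{\pi_s}\biggr)^{-1}.
\]
\item The maximizer is unique, and $\breve\gamma_s\propto\Q^{(s)}_{N_s}\pi_s/\hat\pi_s$. It is asymptotically proportional to the cohort ESS, in the sense that $\Q^{(s)}_{N_s}/\sum_t\Q^{(t)}_{N_t}\to\breve\gamma_s>0$ almost surely.
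\item The maximum is $\Q_N(\breve\gamma)=\sum_s\Q^{(s)}_{N_s}\pi_s/\hat\pi_s$. Almost surely, $\Q_N(\breve\gamma)/\sum_s\Q^{(s)}_{N_s}\to1$, and $\Q_N(\breve\gamma)>N_0$ for all large $N$.
\end{enumerate}
\end{theorem}

All the finite-sample assertions can be read off one identity, \eqref{square} below, which also gives the exact loss from any other choice of $\gamma$.

\subsubsection{Stage 1 estimates}

Let $\hat\eta_s$ estimate $\eta_s$, with $\hat\eta_0=0$. Algorithm~1 of \citet{guha2025} offers two ways to set the proportions. Either $\gamma$ is prespecified and $\hat\gamma=\gamma$, or the target is $\gamma=\breve\gamma$ and $\hat\gamma$ is the probability vector with
\[
\hat\gamma_s\propto\frac1{\bar g_s},\qquad \bar g_s=\frac1N\sum_{i=1}^N\I(S_i=s)\,e^{-2\hat\eta_s(Z_i)}.
\]
The algorithm then forms
\begin{equation}\label{what}
\hat w_i=\frac{\hat\gamma_{S_i}}{\hat\pi_{S_i}}\cdot\frac{\hat\pi_{S_i}}{\hat\pi_0}\,e^{-\hat\eta_{S_i}(Z_i)},\qquad
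\tilde w_i=\frac{N\hat w_i}{\sum_r\hat w_r}.
\end{equation}
Note that $\hat\pi_{S_i}$ cancels in $\hat w_i$, and $\hat\pi_0$ cancels in $\tilde w_i$.

When $\theta=(\theta_0,\ldots,\theta_J)$ is known, $\hat\eta=\eta$. Otherwise it is fitted by multinomial logistic regression on regressors $B(Z)\in\mathbb R^d$, for instance $B(z)=(1,z')'$. The original statement does not list conditions for this regression, although the accompanying discussion notes that the model must be correct. We use the usual ones:
\begin{itemize}
\item[(L)] $\eta_s(z)=\beta_s'B(z)$ for $s=1,\ldots,J$, and $\E[B(Z)B(Z)']$ is finite and nonsingular.
\end{itemize}
Stack the coefficients as $\beta\in\mathbb R^{Jd}$. Let $T(s,z)\in\mathbb R^{Jd}$ have $B(z)$ in block $s$ and zeros elsewhere, with $T(0,z)=0$. Then $\eta_s(z)=\beta'T(s,z)$ and $\hat\eta_s(z)=\hat\beta'T(s,z)$, where $\hat\beta$ maximizes the likelihood. The score at $\beta$ is
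\[
U(s,z)=T(s,z)-\sum_{t=0}^J\theta_t(z)\,T(t,z).
\]
Estimators may be defined arbitrarily if a cohort is empty or the likelihood has no maximizer. Both events have probability tending to zero, the second by Step~1 of the proof.

\subsection{Stage 2: Inference on anchor cohort features}

For $\Phi=(\Phi_1,\ldots,\Phi_M)'$, the target and its estimator are
\[
\lambda=\E[\Phi(Z)\mid S=0],\qquad \hat\lambda=\frac1N\sum_{i=1}^N\tilde w_i\,\Phi(Z_i).
\]
We write $w$, $T$, $U$ for $w_\gamma$, $T$, $U$ evaluated at $(S,Z)$, and put $\varphi=w\{\Phi(Z)-\lambda\}$. A subscript $i$ denotes evaluation at $(S_i,Z_i)$.

\begin{theorem}[\citealp{guha2025}, Theorem 2.2, with explicit adjustments]\label{Thm2}
Let the proportions be set in either of the two ways above. Suppose that $\E[w^2]<\infty$ and $\E[w^2\Phi_m^2(Z)]<\infty$ for every $m$, and let $D_{\gamma,\pi,\theta}=\E[\varphi\varphi']$. Then $\sqrt N(\hat\lambda-\lambda)\xrightarrow{d}\mathcal N_M(0,\Sigma)$ in both of the following cases.
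\begin{enumerate}
\item If $\theta$ is known, then $\Sigma=D_{\gamma,\pi,\theta}+D_\theta(\gamma,\pi)$, where the adjustment for estimating $\gamma$ and $\pi$ is $D_\theta(\gamma,\pi)=0$.
\item If $\theta$ is fitted by multinomial logistic regression under \textup{(L)}, then $\Sigma=D_{\gamma,\pi,\theta}+D_\theta(\gamma,\pi)+D(\theta)$, where
\[
D(\theta)=(C-A)H^{-1}(C-A)'-AH^{-1}A',
\]
with $H=\E[UU']$, $A=\E[\varphi U']$ and $C=\E[\varphi T']$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\citealp{guha2025}, Corollary 2.3]\label{Cor}
In either case, if $h:\mathbb R^M\to\mathbb R$ is differentiable at $\lambda$, then $\sqrt N\{h(\hat\lambda)-h(\lambda)\}\xrightarrow{d}\mathcal N\bigl(0,\nabla h(\lambda)'\,\Sigma\,\nabla h(\lambda)\bigr)$.
\end{corollary}

Three points deserve comment. \textit{First}, a limit law is unique, so any correct expressions for the two adjustment matrices must agree with those above. \textit{Second}, the moment conditions on $w$ and $\Phi$ are exactly the original ones, and are imposed only at the true parameter. \textit{Third}, $D(\theta)$ is a difference of two positive semidefinite matrices, in line with the original remark that the adjustment need not have a definite sign.

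\section{Analytical Study}\label{S:examples}

We consider two examples with $J=1$. Neither is used in the proofs.

\paragraph{Weights without a fourth moment} Let $Z$ be $\mathcal N(0,1)$ in the anchor cohort and $\mathcal N(0,2/3)$ in the external cohort. Then $\psi_1(z)\propto e^{z^2/4}$, and (L) holds with $B(z)=(1,z^2)'$. Since $\psi_1^2f^{(1)}\propto e^{-z^2/4}$, Theorem~\ref{Thm2} applies to every polynomial $\Phi$. However, $\psi_1^4f^{(1)}\propto e^{z^2/4}$ is not integrable. The summands of $\bar g_1$ thus have infinite variance even when $\theta$ is known, and the sandwich formula for a stacked system containing $\bar g_1$ is undefined. Our proof needs only the convergence of $\bar g_1$.

\paragraph{Identical cohorts} Let $f^{(1)}=f^{(0)}$, let $\Phi$ be scalar with variance $\sigma^2\in(0,\infty)$, and let $B$ include a constant. Then $\breve\gamma=\pi$, $w=1$, $\Q_N(\breve\gamma)=N$, and $\Sigma=\sigma^2$ when $\theta$ is known. When $\theta$ is fitted, independence of $S$ and $Z$ gives $A=0$, $C=\pi_1\E[(\Phi-\lambda)B']$ and $H=\pi_0\pi_1\E[BB']$. Therefore
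\[
\Sigma=\sigma^2\Bigl(1+\frac{\pi_1}{\pi_0}R^2\Bigr),
\]
where $R^2$ is the population coefficient of determination of $\Phi$ on $B$. If $\Phi$ is itself a regressor, then $\Sigma=\sigma^2/\pi_0$, the asymptotic variance of the anchor-only mean. An ESS above $N_0$ therefore does not by itself imply greater precision once the weights are fitted. \citet{chen2026} describes a similar limitation of weighting by estimated odds.

\section{Discussion}\label{S:discussion}

The proof of Theorem~\ref{Thm2} removes three parts of the usual analysis. There is no expansion of $\hat\pi$ or $\hat\gamma$, because of the cancellation in \eqref{what} and the centering in \eqref{center}. There is no joint consistency argument or block inversion, because $\hat\lambda$ is an explicit ratio. There is no envelope condition or uniform law of large numbers, because the fitted weights are compared with the true ones only at the observed points. The probabilistic tools that remain are the i.i.d.\ law of large numbers, the central limit theorem and Slutsky's lemma.

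Like the original theorem, ours concerns known or logistic cohort probabilities. It makes no claim about misspecified models or about learners such as random forests, whose errors need not be uniformly small or asymptotically linear.

\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\subsection*{Proof of Theorem \ref{Thm1}}

Condition on $S$ in \eqref{w} and complete the square, using $\sum_s\gamma_s=1$:
\begin{equation}\label{square}
\frac1{\Q_N(\gamma)}=\sum_{s=0}^J\frac{\gamma_s^2}{q_s}=\frac1q+\sum_{s=0}^J\frac{(\gamma_s-q_s/q)^2}{q_s}.
\end{equation}
The first equality is Part~1. The second shows that the unique maximizer is $\breve\gamma_s=q_s/q$, which does not depend on $N$, and that $\Q_N(\breve\gamma)=q$. By the strong law, $\Q^{(s)}_{N_s}/q=\breve\gamma_s\hat\pi_s/\pi_s\to\breve\gamma_s$ almost surely, which gives the limits in Parts~2 and~3. Finally, $m_0=1$, so $q/N$ is the constant $\pi_0+\sum_{s\ge1}\pi_s/m_s$. This exceeds $\pi_0$, the almost sure limit of $N_0/N$. \qed

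\subsection*{Proof of Theorem \ref{Thm2} and Corollary \ref{Cor}}

If $V_i$ are i.i.d.\ and integrable, and $\rho_i=\rho_{N,i}$ are arbitrary random scalars, then
\begin{equation}\label{avg}
\max_{i\le N}|\rho_i-1|\pto0\quad\Longrightarrow\quad\frac1N\sum_{i=1}^N\rho_iV_i\pto\E[V_1].
\end{equation}
Indeed, replacing each $\rho_i$ by $1$ changes the average by at most $\max_i|\rho_i-1|\cdot N^{-1}\sum_i|V_i|$.

Put $\delta_i=\hat\eta_{S_i}(Z_i)-\eta_{S_i}(Z_i)$. In Case~1 every $\delta_i$ is zero, and Step~1 can be skipped.

\paragraph{Step 1: The logistic fit} We show that under (L),
\begin{equation}\label{mle}
\sqrt N(\hat\beta-\beta)=v_N+o_p(1),\qquad \max_{i\le N}|\delta_i|\pto0,
\qquad\text{where } v_N=\frac{H^{-1}}{\sqrt N}\sum_{i=1}^NU_i .
\end{equation}
We have $\E[U\mid Z]=0$ and $|U(t,z)|\le2|B(z)|$, so $H$ is finite. If $v'Hv=0$, then $v'T(t,Z)$ almost surely does not depend on $t$, since every $\theta_t$ is positive. It then equals $v'T(0,Z)=0$, and (L) forces $v=0$. Thus $H$ is positive definite, and $v_N=O_p(1)$ by the central limit theorem. Also $\kappa_N=\max_{i\le N}|B(Z_i)|/\sqrt N\pto0$, because for each $c>0$,
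\[
P(\kappa_N>c)\le N\,P(|B|^2>c^2N)\le c^{-2}\,\E\bigl[|B|^2\,\I(|B|^2>c^2N)\bigr]\to0 .
\]

The log-likelihood at $\beta+v/\sqrt N$, minus its value at $\beta$, is the concave function
\[
L_N(v)=v'Hv_N-\sum_{i=1}^N\log\sum_{t=0}^J\theta_t(Z_i)\,e^{x_{it}},\qquad x_{it}=\frac{v'U(t,Z_i)}{\sqrt N}.
\]
Here $\sum_t\theta_t(Z_i)x_{it}=0$ and $|x_{it}|\le2|v|\kappa_N$. When $2|v|\kappa_N\le1$, Taylor expansion shows that the $i$th logarithm equals $\frac12\sum_t\theta_t(Z_i)x_{it}^2\,\{1+O(|v|\kappa_N)\}$, with an absolute implied constant. Since $N^{-1}\sum_i\E[U_iU_i'\mid Z_i]\pto H$, it follows that
\[
L_N(v)=v'Hv_N-\tfrac12v'Hv+o_p(1)
\]
uniformly over $v$ in any bounded set.

Fix $\varepsilon>0$. As $v_N=O_p(1)$, we obtain $L_N(v)-L_N(v_N)=-\frac12(v-v_N)'H(v-v_N)+o_p(1)$ uniformly on the sphere $|v-v_N|=\varepsilon$. With probability tending to one, $L_N$ is therefore below $L_N(v_N)$ on this sphere, and by concavity outside it as well. On that event a maximizer exists, and every maximizer lies within $\varepsilon$ of $v_N$. This proves the first part of \eqref{mle}. The second follows from $\delta_i=T_i'(\hat\beta-\beta)$, which gives $\max_i|\delta_i|\le\kappa_N\sqrt N|\hat\beta-\beta|$.

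\paragraph{Step 2: The proportions} Write $\hat\gamma_s=a_s\gamma_s$, with $a_s=1$ if $\gamma$ is prespecified. For \textsc{Translate}, \eqref{avg} with $\rho_i=e^{-2\delta_i}$ gives
\[
\bar g_s\pto\E\bigl[\I(S=s)\,e^{-2\eta_s(Z)}\bigr]=\pi_0^2\,m_s/\pi_s .
\]
The limit is proportional to $1/\breve\gamma_s$ by Theorem~\ref{Thm1}. Hence $a_s\pto1$ for every $s$.

\paragraph{Step 3: The ratio} By \eqref{w} and \eqref{what}, $\tilde w_i$ is proportional to $a_{S_i}e^{-\delta_i}w_i$, so
\[
\sqrt N(\hat\lambda-\lambda)=\frac{N^{-1/2}\sum_ia_{S_i}e^{-\delta_i}\varphi_i}{N^{-1}\sum_ia_{S_i}e^{-\delta_i}w_i}.
\]
The denominator tends in probability to $\E[w]=1$ by \eqref{avg}. Write $e^{-\delta_i}=1-r_i\delta_i$, where $r_i=\int_0^1e^{-u\delta_i}\,du$ satisfies $\max_i|r_i-1|\pto0$. The numerator becomes
\begin{equation}\label{split}
\sum_{s=0}^Ja_s\biggl\{\frac1{\sqrt N}\sum_{i=1}^N\I(S_i=s)\,\varphi_i\biggr\}-\frac1{\sqrt N}\sum_{i=1}^Na_{S_i}r_i\,\delta_i\,\varphi_i .
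\end{equation}
By \eqref{center}, $\I(S=s)\varphi$ has mean zero \emph{for each $s$}, and it is square integrable by hypothesis. Each expression in braces is thus $O_p(1)$, and the first term of \eqref{split} is $N^{-1/2}\sum_i\varphi_i+o_p(1)$. In Case~1 the second term vanishes, and the central limit theorem gives $\Sigma=\E[\varphi\varphi']$.

In Case~2, $\varphi T'$ is integrable by the Cauchy--Schwarz inequality. By \eqref{avg} and \eqref{mle}, the term subtracted in \eqref{split} equals
\[
\biggl\{\frac1N\sum_{i=1}^Na_{S_i}r_i\,\varphi_iT_i'\biggr\}\sqrt N(\hat\beta-\beta)=Cv_N+o_p(1).
\]
Consequently,
\[
\sqrt N(\hat\lambda-\lambda)=\frac1{\sqrt N}\sum_{i=1}^N\bigl(\varphi_i-CH^{-1}U_i\bigr)+o_p(1).
\]
The summands are i.i.d.\ and centered, with variance
\[
\E[\varphi\varphi']-AH^{-1}C'-CH^{-1}A'+CH^{-1}C'=D_{\gamma,\pi,\theta}+D(\theta).
\]
The central limit theorem completes the proof of Theorem~\ref{Thm2}. Corollary~\ref{Cor} follows because $h(\hat\lambda)-h(\lambda)=\nabla h(\lambda)'(\hat\lambda-\lambda)+o_p(N^{-1/2})$. \qed

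\end{document}
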